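# The Critical Subgroup Size in Bounds for Multistage Mixed-Integer Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounds for multistage mixed-integer distributionally robust optimization (DRO) are commonly computed from subproblems on small groups of scenarios. We determine how large these groups must be, in the worst case, to reach accuracy $\varepsilon$. We consider nested problems with a fixed number $T$ of random stages, $n$ binary linking variables per stage, and total costs in $[0,1]$. A method accesses the costs only by solving subproblems whose objective is nondecreasing in the scenario costs. It may choose groups, radii, multipliers and cuts adaptively, and may solve $N2^{n/20}$ subproblems on a tree with $N$ scenarios. For every superlinear $\phi$-divergence and $n$ large enough relative to $\varepsilon$, one formula gives the critical group size, up to logarithmic factors in the size and in the accuracy. For Cressie-Read divergences of order $\theta>1$ and $n\ge C\log(1/\varepsilon)$, the size is exactly of order $n^T\varepsilon^{-2(T-1)-\max\{2,\theta/(\theta-1)\}}$. Without ambiguity it is $n^T\varepsilon^{-2T}$, so no such method can use smaller subproblems than conditional sampling does. We also treat the Kullback-Leibler divergence, the variation distance and the Wasserstein distance. For the last two, some trees require a constant fraction of all scenarios even at a fixed accuracy.

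**Keywords:** Multistage Distributionally Robust Optimization, Bounding, Scenario Grouping, Oracle Complexity, Phi-Divergences, Wasserstein Distance.

## 1 Introduction

Planning problems in energy, production and logistics often combine sequential discrete decisions with a distribution that is only approximately known. Multistage Distributionally Robust Optimization (DRO) models both features, but the resulting mixed-integer programs are usually too large for a solver. One therefore solves subproblems with few scenarios and combines the answers into a lower bound (LB). The usefulness of this approach depends on one quantity: the number of scenarios a subproblem must contain for the LB to be within $\varepsilon$ of the optimal value.

Scenario grouping goes back to [6] and was developed into hierarchies of bounds in [19, 14, 15]; see the survey [16]. Related methods add multipliers [8, 10], exclude solutions already examined [1], or optimize the groups [18]. Bayraksan, Maggioni, Faccini and Yang [4] extended grouping to DRO with $\phi$-divergences and the Wasserstein distance. They give conditions on the radii under which subgroup values combine into an LB, and observe numerically that larger groups generally give better bounds. Their conditions concern validity. They do not say how large the groups must be, or whether another scheme could use much smaller ones.

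The closest quantitative results concern sampling. For risk-neutral problems, conditional sampling needs a tree with about $(n/\varepsilon^2)^T$ scenarios [23, 21], and Reaiche [17] showed that this analysis is essentially tight for that particular method. The exponent $2T$ is not a statistical necessity. Şen, Hu and Kuhn [20] estimate nested expectations from $\varepsilon^{-2}$ scenarios, up to logarithms, and propose the goal of black-box methods for multistage optimization whose exponent is independent of $T$. With a single random stage, the sample complexity of $\phi$-divergence DRO is studied by Duchi and Namkoong [9] and Li [13]. These works do not limit what can be done by solving many small subproblems adaptively.

This paper determines that limit for methods that use a subproblem solver as a black box (Section 2.3). Theorem 1 gives a general formula, and Table 1 lists the results for the ambiguity sets of [4]. The horizon $T$ is fixed, $n$ binary variables link consecutive stages, and total costs lie in $[0,1]$.

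| Ambiguity set (radii $\rho_t>0$) | Critical group size | Range |
|---|---|---|
| None, or mean-CVaR | $\Theta(n^T\varepsilon^{-2T})$ | $n\ge C\log(1/\varepsilon)$ |
| Cressie-Read or $\chi$-divergence, order $\theta>1$ | $\Theta(n^T\varepsilon^{-2(T-1)-\max\{2,\theta/(\theta-1)\}})$ | $n\ge C\log(1/\varepsilon)$ |
| Kullback-Leibler or $J$-divergence | $\exp((1+o(1))\sum_t\rho_t/\varepsilon)$ | $n\ge C/\varepsilon$, $\log n=o(1/\varepsilon)$ |
| Variation, Burg, Cressie-Read with $\theta<1$, Wasserstein (diameter $\le1$) | $\Theta(N)$ at a fixed accuracy | uniform $b$-ary tree, $Cn\le b\le2^{n/(20T)}$ |
| Wasserstein, Lipschitz costs, independent stages in $[0,1]^d$ | $\Theta(\varepsilon^{-dT})$ | $C\log(1/\varepsilon)\le n\le\varepsilon^{-d}/C$ |

Table 1: Necessary and sufficient subgroup cardinalities, for small $\varepsilon$.

Two conclusions stand out. First, the factor $n/\varepsilon^2$ must be paid at every stage, even by a method that solves exponentially many subproblems. Second, the additional cost of Cressie-Read ambiguity is paid only once. For $\theta<2$, applying the one-stage sample size at every stage would give the exponent $T\theta/(\theta-1)$. We obtain the smaller exponent of Table 1 with *graded* subgroups, which contain a few accurately expanded nodes and many roughly expanded ones.

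Several ingredients come from elsewhere. Trading the number of samples against their accuracy is the idea of Levin's work investment strategy [11] and of multilevel Monte Carlo. Our resampling argument is the standard way to bound the average sensitivity of narrow disjunctive normal forms; see [7]. Replacing a multistage problem by one subtree resembles the round reduction for Arthur-Merlin games [3], whose limits for growing numbers of rounds were studied in [2]. The new steps are the graded subgroups for nested ambiguity and a recursive instance that conceals an $\varepsilon$-improvement at all stages at once.

Section 2 describes the problem and the class of methods. Section 3 proves the general result, Section 4 treats the common ambiguity sets, and Section 5 concludes.

## 2 Basic facts and notation

### 2.1 Multistage DRO

We consider a finite scenario tree with stages $0,\dots,T$ and positive conditional nominal probabilities. Its set of scenarios is $\Omega$, and $N=|\Omega|$. At each node of stage $t<T$ a decision $x_t\in X=\{0,1\}^n$ is made. We write $x^t=(x_0,\dots,x_t)$, $M=2^n$ and $[m]=\{1,\dots,m\}$.

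Further continuous or integer variables may be present if they do not link stages. They are optimized out, leaving a total cost $c(x^{T-1},\omega)\in[0,1]$. The nested DRO problem is

$$V_T=c,\qquad V_{t-1}(x^{t-2},\nu)=\min_{x_{t-1}}\mathcal R_t\big[V_t(x^{t-1},\nu')\big],\qquad z^*=V_0. \tag{1}$$

Here $\nu'$ is a random child of the node $\nu$, and $\mathcal R_t$ is the worst-case expectation over the conditional ambiguity set. By translation equivariance, (1) is equivalent to the usual formulation with stage costs.

Each decision may be restricted to a nonempty set depending on the history, in which case all minima are over feasible decisions. Our hard instances have no such constraints and charge all cost at the last stage.

### 2.2 $\phi$-divergences and risk measures

Let $\phi\ge0$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$. The ambiguity set at stage $t$ consists of the distributions $P$ with $\sum_iq_i\phi(p_i/q_i)\le\rho_t$, where $Q=(q_i)$ is nominal. For $Z\ge0$,

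$$\mathcal R_t[Z]=\sup_{\mu\in\mathcal M_t}\int\mathrm{CVaR}_\alpha(Z)\,\mu(d\alpha),\qquad \mathrm{CVaR}_\alpha(Z)=\int_0^\infty\min\Big\{1,\frac{Q(Z>z)}{\alpha}\Big\}dz, \tag{2}$$

where $\mathcal M_t$ is a set of probability measures on $(0,1]$ that does not depend on $Q$ [12, 22].

To see this, realize the children as subintervals of $[0,1]$ in decreasing order of $Z$. By Jensen's inequality, we may maximize over all densities $\sigma$ on $[0,1]$ with $\int\phi(\sigma)\le\rho_t$. By rearrangement, $\sigma$ may be taken nonincreasing. It is then a mixture of uniform densities on intervals $[0,\alpha]$.

Section 3 uses only (2), so it also covers the expectation and mean-CVaR. The largest probability that the ambiguity set can give to an event of nominal probability $\delta$ is

$$\psi_t(\delta)=\sup_{\mu\in\mathcal M_t}\int\min\{1,\delta/\alpha\}\,\mu(d\alpha).$$

We have $\delta\le\psi_t(\delta)\le1$ and $\mu((0,\delta])\le\psi_t(\delta)$ for $\mu\in\mathcal M_t$. The function $\psi_t$ is nondecreasing and $\psi_t(\delta)/\delta$ is nonincreasing, so $\psi_t$ is continuous on $(0,1]$. If $\phi$ is superlinear, that is, $\phi(u)/u\to\infty$, then $\delta\phi(\psi_t(\delta)/\delta)\le\rho_t$ gives $\psi_t(0+)=0$.

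### 2.3 Subgroup problems and decomposition methods

**Definition 1. (Subgroup problem).** A subgroup problem of cardinality $l$ consists of scenarios $\omega_1,\dots,\omega_l$, with repetitions allowed, and a function $F:(X^T)^l\times\mathbb R_+^l\to\mathbb R\cup\{+\infty\}$ that is nondecreasing in its last $l$ arguments. The solver minimizes

$$F\big(y_1,\dots,y_l;\ c(y_1,\omega_1),\dots,c(y_l,\omega_l)\big)$$

over decision paths $y_1,\dots,y_l\in X^T$. It returns the lexicographically first minimizer and its $l$ costs.

The dependence of $F$ on the decisions is arbitrary. It can express any nonanticipativity constraints, multipliers, proximal terms, cuts or fixed variables. Its dependence on the costs can be any nested or non-nested worst-case expectation. Thus Definition 1 includes the subproblems of the grouping, dual decomposition and progressive hedging methods cited above.

**Definition 2. (Critical cardinality).** A *method* knows the tree and the ambiguity sets, and learns about $c$ only by solving subgroup problems. It may be adaptive and randomized, and its own computation is unrestricted. It is *$\varepsilon$-accurate* if, for every $c$, its output satisfies $z^*-\varepsilon\le LB\le z^*$ with probability at least $3/4$.

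The critical cardinality $l^*(n,\varepsilon)$ is the least $l$ such that every tree has an $\varepsilon$-accurate method solving at most $N2^{n/20}$ problems of cardinality at most $l$.

Some limit on the number of problems is necessary, since $N2^{nT}$ problems of cardinality one reveal $c$ entirely.

## 3 The critical cardinality for $\phi$-divergences

For $0<\varepsilon\le1$ define

$$\Lambda(\varepsilon)=\sup\Big\{\prod_{t=1}^T\frac1{\delta_tu_t^2}\ :\ \delta_t,u_t\in(0,1],\quad u_0=\varepsilon,\quad u_{t-1}\le\psi_t(\delta_t)\,u_t\ \ (t\in[T])\Big\}. \tag{3}$$

An error $u_t$ on a set of children of probability $\delta_t$ can cause an error $\psi_t(\delta_t)u_t$ one stage earlier, and about $1/(\delta_tu_t^2)$ children are needed to detect it. Formula (3) selects the most expensive chain of such errors.

The function $\Lambda$ is nonincreasing, and $\delta_t=1$, $u_t=\varepsilon$ gives $\Lambda(\varepsilon)\ge\varepsilon^{-2T}$. It is finite if $\psi_t(0+)=0$ for all $t$. In this section, $C$ denotes constants depending only on $T$.

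**Theorem 1. (Critical cardinality).** Let the risk measures have the form (2), let $C_0=3T8^T$, and let $0<\varepsilon\le1/C_0$.

1. Suppose $L=\Lambda(C_0\varepsilon)$ is finite and $n\ge C\log(2L)$. There is a tree with $N\le2^{n/20}$ on which every $\varepsilon$-accurate method solving at most $2^{n/10}$ subgroup problems must use cardinality at least $(n/800)^TL/2$.
2. Suppose $\psi_t(0+)=0$ for all $t$, and let $L'=\Lambda\big(\varepsilon/(C\log(1/\varepsilon))^T\big)$. Every tree has an $\varepsilon$-accurate method that solves $O(N\log(1/\varepsilon))$ independent nested DRO problems, each of cardinality at most $\big(C(n+\log L')\log(1/\varepsilon)\big)^TL'$.

In particular, if $\psi_t(0+)=0$ for all $t$ and $n\ge C\log L'$, then

$$C^{-1}n^TL\le l^*(n,\varepsilon)\le\big(Cn\log(1/\varepsilon)\big)^TL'.$$

We prove part 2 in Sections 3.1 and 3.2, and part 1 in Sections 3.3 to 3.5.

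### 3.1 Graded subgroups

A *subgroup at $\nu$* is a random finite tree rooted at $\nu$, drawn without reference to the costs. The children of each of its nodes are copies of that node's original children, its leaves are at stage $T$, and each interior node carries a coherent risk measure. Recursion (1) on this tree gives a value $\widehat V$. For a subgroup at the root, computing $\widehat V$ is a subgroup problem whose cardinality is the number of leaves.

We call it an *$(\varepsilon,\varepsilon',\beta)$-subgroup* if, for every cost function and every fixed decision history,

$$\Pr(V-\varepsilon\le\widehat V\le V+\varepsilon')\ge1-\beta .$$

A leaf is a $(0,0,0)$-subgroup.

**Proposition 1. (Grading step).** Let $\nu$ be at stage $t-1$. Let $1=\alpha_0>\alpha_1>\dots>\alpha_J>0$, $u_j\in(0,1]$, $e_j,e'_j\ge0$ and $\beta\in(0,1)$. For each $j\in[J]$, draw a batch of

$$k_j=\Big\lceil\frac{3\log(4MJ/(\beta u_j))}{\alpha_ju_j^2}\Big\rceil$$

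independent children from the nominal distribution. Attach to each an independent $(e_j,e'_j,\alpha_ju_j)$-subgroup. With a suitable risk measure at $\nu$, the result is an $(\varepsilon,\varepsilon',\beta)$-subgroup, where

$$\varepsilon=\psi_t(\alpha_J)+\sum_j\psi_t(\alpha_{j-1})(e_j+4u_j),\qquad \varepsilon'=\sum_j\psi_t(\alpha_{j-1})(e'_j+4u_j).$$

*Proof.* Put $j(\alpha)=j$ for $\alpha\in(\alpha_j,\alpha_{j-1}]$, and $j(\alpha)=J$ for $\alpha\le\alpha_J$. Let $\mathrm{CVaR}^{(j)}$ refer to the uniform distribution on batch $j$. At $\nu$ we use the coherent risk measure

$$\widehat{\mathcal R}[Z]=\sup_{\mu\in\mathcal M_t}\int\mathrm{CVaR}^{(j(\alpha))}_{\max\{\alpha,\alpha_J\}}(Z)\,\mu(d\alpha).$$

Fix the history, the decision at $\nu$, and a batch $j$. Let $Y$ and $\widehat Y$ be the true value and the subgroup value of a random child in this batch. Both lie in $[0,1]$. For $\alpha\ge\alpha_j$, subadditivity gives

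$$-e_j-u_j\le\mathrm{CVaR}_\alpha(\widehat Y)-\mathrm{CVaR}_\alpha(Y)\le e'_j+u_j,$$

because the exceptional event has probability at most $\alpha_ju_j$.

Let $z\in[0,1)$ be a multiple of $u_j$; there are at most $2/u_j$ such points. Let $p=\Pr(\widehat Y>z)$, and let $\hat p$ be the corresponding frequency in the batch. Bernstein's inequality gives

$$\Pr\big(|\hat p-p|>u_j\max\{p,\alpha_j\}\big)\le2e^{-k_j\alpha_ju_j^2/3}.$$

With probability at least $1-\beta$, none of these events occurs for any decision, batch or $z$. In that case $|\min\{1,\hat p/\alpha\}-\min\{1,p/\alpha\}|\le u_j$ for all $\alpha\ge\alpha_j$.

Round $\widehat Y$ up to a multiple of $u_j$. This increases both its true and its empirical CVaR by an amount in $[0,u_j]$. After rounding, the two differ by at most $2u_j$, by (2). Therefore

$$-e_j-4u_j\le\mathrm{CVaR}^{(j)}_\alpha(\widehat Y)-\mathrm{CVaR}_\alpha(Y)\le e'_j+4u_j\qquad(\alpha\ge\alpha_j).$$

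Replacing $\alpha<\alpha_J$ by $\alpha_J$ lowers $\mathrm{CVaR}_\alpha(Y)$ by an amount in $[0,1]$. Now integrate, using $\mu((0,\delta])\le\psi_t(\delta)$. Taking the supremum over $\mu$ and the minimum over decisions preserves both error bounds. □

### 3.2 Lower bounds from graded subgroups

**Proposition 2. (LBs valid for all costs).** Let $0<\varepsilon'\le1$, $\beta\in(0,1)$, and let $K\ge4(N\log(3/\varepsilon')+\log(1/\beta))$ be odd. Draw $K$ independent $(\varepsilon,\varepsilon',1/10)$-subgroups at the root. Let $LB$ be the median of their optimal values minus $2\varepsilon'$.

1. With probability at least $1-\beta$, the list of subgroups satisfies $LB\le z^*$ for all cost functions simultaneously.
2. For each cost function, $LB\ge z^*-\varepsilon-2\varepsilon'$ with probability at least $1-\beta$.

*Proof.* For fixed costs, Hoeffding's inequality shows that the median lies in $[z^*-\varepsilon,z^*+\varepsilon']$ except with probability $e^{-0.32K}$. This proves part 2.

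Apply the same fact to the costs $c(x,\omega)=\eta_\omega$, for all vectors $\eta$ with coordinates in a grid of $[0,1]$ of mesh at most $\varepsilon'$. At most $(3/\varepsilon')^N$ vectors are needed. Write $\mathfrak R$ and $\widehat{\mathfrak R}_k$ for the nested risk measures of the full tree and of subgroup $k$. With probability at least $1-\beta$,

$$\operatorname{median}_k\widehat{\mathfrak R}_k(\eta)\le\mathfrak R(\eta)+\varepsilon'\quad\text{for all grid vectors }\eta.$$

Given any $c$, round the scenario costs of an optimal policy up to a grid vector $\eta$. That policy is feasible in each subgroup, so subgroup $k$ has optimal value at most $\widehat{\mathfrak R}_k(\eta)$. Also $\mathfrak R(\eta)\le z^*+\varepsilon'$. Part 1 follows. □

*Proof of Theorem 1, part 2.* To build a $(u,u,\beta)$-subgroup at stage $t-1$, apply Proposition 1 with

$$J=\lceil\log_2(2/u)\rceil,\qquad \psi_t(\alpha_j)=2^{-j},\qquad e_j=e'_j=u_j=\frac{2^ju}{20J}\le\frac15 .$$

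The error is at most $u/2+u/2$. Start at the root with $u^{(0)}=\varepsilon/3$ and $\beta=1/10$, and recurse. Since $u_j\ge u^2/40$, every value of $20J$ that occurs is at most $H=C\log(1/\varepsilon)$.

Consider a sequence of batches from the root to a leaf, with parameters $(\alpha^{(t)},u^{(t)})$. It satisfies $\psi_t(\alpha^{(t)})u^{(t)}\ge u^{(t-1)}/H$. Hence $(\alpha^{(t)},H^{t-T}u^{(t)})$ is feasible in (3) at accuracy $\varepsilon H^{-T}/3$, and

$$\prod_t\frac1{\alpha^{(t)}(u^{(t)})^2}\le L'.$$

Each factor is at least one, so each is at most $L'$. The logarithm in every batch size is therefore at most $C(n+\log L')$. There are at most $H^T$ sequences of batches, which gives the stated cardinality. Proposition 2 with $\beta=1/8$ completes the proof. □

**Example 1.** Plain averaging of subgroup values can fail under nested ambiguity. Let $T=2$ and $\rho_1>0=\rho_2$, with no decisions. Take two equally likely stage-1 nodes, each with two equally likely children of costs $0$ and $1$. Then $z^*=1/2$. Pair the cheap child of each node with the expensive child of the other. Both subgroups have value $\psi_1(1/2)>1/2$. Hence the first-level scheme of [4, Proposition 6], stated in the May 2023 version for arbitrary dissections, needs a restriction on the dissection. We do not use it.

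### 3.3 Hiding a good decision

We now work on the uniform $b$-ary tree. A *stage-$t$ array* is a function $(X\times[b])^{T-t}\to\mathbb R_+$. A *step-$t$ block* is a $b$-tuple of stage-$t$ arrays. Thus a stage-$(t-1)$ array is an $M$-tuple of step-$t$ blocks, one for each decision, and a cost function is a stage-0 array. Each entry belongs to the scenario given by its $[b]$-coordinates. All random arrays below take finitely many values.

Fix $l\le M^{1/20}$, and put

$$D=M^{1/2},\qquad \gamma_0=2\sqrt{Dl/M}\le2M^{-9/40}.$$

A *test with support $S$* is a union of conditions, each of which bounds from above at most $l$ entries belonging to scenarios in $S$. Lowering entries preserves membership in a test. Fixing some entries, or adding constants to entries, turns a test into a test.

For laws $\mathsf G,\mathsf B$ of blocks, we call $(\mathsf G,\mathsf B)$ *$\gamma$-close on $S$* if

$$\mathsf G(E)\le\sqrt{D\,\mathsf B(E)}+\gamma\quad\text{for every test $E$ with support }S.$$

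Let $A$ be an array of $M$ independent $\mathsf B$-blocks. Let $A[\mathsf H]$ be obtained by replacing the block at an independent uniform position $k$ by an independent block of law $\mathsf H$.

**Proposition 3. (Planting).**

1. If $(\mathsf G,\mathsf B)$ is $\gamma$-close on $S$, then for every law $\mathsf H$ and every test $E$ with support $S$,
$$\Pr(A[\mathsf G]\in E)\le\Pr(A[\mathsf H]\in E)+\gamma+\gamma_0 .$$
2. Let $n\ge C$, and let $\mathsf G,\mathsf B$ be laws of step-1 blocks with entries in $[0,1]$. Suppose they are $lT\gamma_0$-close on every $S$ with $|S|\le l$, and that $z^*(A)>z^*(A[\mathsf G])+\varepsilon$ with probability at least $0.9$. Then no method solving at most $M^{1/10}$ problems of cardinality at most $l$ is $\varepsilon$-accurate.

*Proof.* 1. If $A\in E$, fix a condition that $A$ satisfies. It involves at most $l$ blocks, so

$$\Pr(A\in E,\ A[\mathsf H]\notin E)\le l/M .$$

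The pair $(A,A[\mathsf B])$ is exchangeable, so also $\Pr(A\notin E,\ A[\mathsf B]\in E)\le l/M$.

Given $k$ and $A\notin E$, the blocks whose insertion at $k$ puts the array in $E$ form a test with support $S$. Closeness and Jensen's inequality give

$$\Pr(A\notin E,\ A[\mathsf G]\in E)\le\sqrt{Dl/M}+\gamma .$$

Adding the two displayed bounds proves part 1.

2. Fix the random bits of the method, and let $K=M^{1/10}$. A *run* is the sequence of problems posed and answers received. Call a position *exposed* if it is the first decision of a path in some returned solution. A run exposes at most $Kl$ positions.

Suppose two arrays differ only at $k$, and neither run exposes $k$. Then the runs coincide. Indeed, at the first problem with different answers, each of the two solutions would have the same costs in both arrays, and each would be preferred to the other. By exchangeability, the runs on $A$ and $A[\mathsf B]$ thus differ with probability at most $2Kl/M$.

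Given $(A,k)$, consider the $i$-th problem in the run on $A$. Let $E_i$ be the set of blocks whose insertion at $k$ makes some solution beat the recorded answer, either in value or through the tie-breaking rule. Since $F$ is nondecreasing in the costs, $E_i$ is a test supported on at most $l$ scenarios.

If the new $\mathsf B$-block lies in $E_i$, the runs on $A$ and $A[\mathsf B]$ differ. Hence $\mathbb E\,\mathsf B(E_i)\le2Kl/M$, and

$$\mathbb E\,\mathsf G(E_i)\le\sqrt{2DKl/M}+lT\gamma_0 .$$

If $k$ is not exposed in the run on $A$ and the inserted block lies in no $E_i$, every recorded answer remains the solver's answer. So the runs on $A$ and $A[\mathsf G]$ differ with probability at most

$$\frac{Kl}{M}+K\Big(\sqrt{2DKl/M}+lT\gamma_0\Big)\le(2T+3)M^{-3/40}\le\frac14 .$$

An $\varepsilon$-accurate method succeeds on both arrays with probability at least $1/2$. When the optimal values are more than $\varepsilon$ apart, its two outputs must then differ. This happens with probability at least $0.45$, a contradiction. □

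### 3.4 A recursive family of instances

Choose $\delta_t\in(0,1/2]$, integers $m_t\ge1$, and numbers $u_0,\dots,u_T>0$ with $m_tu_t\le1/T$ for $t\in[T]$. At step $t$, a *label* equals $0$ with probability $1-\delta_t$. It equals $i\in[m_t]$ with probability $\delta_tr_i$, where

$$r_i=h_i^2/W,\qquad h_i=\min\{i,m_t+1-i\},\qquad W=\sum_ih_i^2\in[m_t^3/12,\ m_t^3].$$

The lower bound on $W$ follows by comparison with $\int_0^{m_t}\min\{y,m_t-y\}^2dy$.

We define random *good* and *bad* arrays $G_t,B_t$ backward from $G_T=0$ and $B_T=u_T$.

- A block of law $\mathsf G_t$ has $b$ independent children, each with its own label. A child with label $0$ is the zero array. A child with label $i\ge1$ is $(i-1)u_t$ plus an independent copy of $G_t$.
- The law $\mathsf B_t$ is defined in the same way, with $B_t$ in place of $G_t$.
- With $A_t$ an array of $M$ independent $\mathsf B_t$-blocks, put $G_{t-1}=A_t[\mathsf G_t]$ and $B_{t-1}=A_t[\mathsf G_t+u_{t-1}]$.

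Both kinds of array hide one good block, but in a bad array all its entries are raised by $u_{t-1}$. Using the same draws for both gives a coupling with

$$B_t\le G_t+u_t\quad\text{entrywise}. \tag{4}$$

All entries of $A_1$ and $G_0$ are at most $\sum_{t\ge1}m_tu_t\le1$.

**Proposition 4. (Small subgroups cannot detect the good block).** Put $k_t=nm_t^2/(400\delta_t)$ and $s_t=k_{t+1}\cdots k_T$, with $s_T=1$. Then $(\mathsf G_t,\mathsf B_t)$ is $|S|(T-t)\gamma_0$-close on every $S$ with $|S|<s_{t-1}$.

*Proof.* We use backward induction together with the following statement:

$$\Pr(G_t\in E)\le\Pr(B_t\in E)+|S|(T-t)\gamma_0\quad\text{for tests with support $S$, }|S|<s_t. \tag{5}$$

It is trivial if $S$ is empty, and hence for $t=T$. By Proposition 3(1), the claim for $(\mathsf G_t,\mathsf B_t)$ implies (5) at stage $t-1$. It remains to derive that claim from (5) at stage $t$. We drop the index $t$ from $\delta$, $m$ and $u$.

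Let $E$ be a test on blocks whose support satisfies $|S|<s_{t-1}$. Let $S_j$ be the part of $S$ below child $j$. Call $j$ *deep* if $|S_j|\ge s_t$, and *shallow* otherwise. There are fewer than $k_t$ deep children. We transform a $\mathsf G_t$-block into a $\mathsf B_t$-block in three steps.

*Step 1.* At the shallow children, replace $G_t$ by $B_t$, one child at a time. Conditionally on the labels and the other children, $E$ is a test with support $S_j$. By (5), the probability of $E$ decreases by at most $|S|(T-t)\gamma_0$ in total.

*Step 2.* Replace each deep child with label $1$ by the zero array. This can only increase the probability of $E$. A deep child is now zero with probability $1-\delta+\delta r_1$. It is $iu+G_t$ with probability $\delta r_{i+1}$, for $i\in[m]$, where $r_{m+1}=0$.

We change these probabilities to $1-\delta$ and $\delta r_i$. The $\chi^2$-divergence of the old probabilities from the new ones is

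$$\frac{\delta^2r_1^2}{1-\delta}+\delta\sum_{i=1}^m\frac{(r_{i+1}-r_i)^2}{r_i}\le\frac{\delta}{W^2}+\frac{9\delta m}{W}\le\frac{120\,\delta}{m^2},$$

where we used $|h_{i+1}^2-h_i^2|\le3h_i$. The joint likelihood ratio over the deep children therefore has second moment at most $e^{120\delta k_t/m^2}=e^{0.3n}\le D$. By the Cauchy-Schwarz inequality, the old probability of $E$ is at most the square root of $D$ times the new one.

*Step 3.* At each nonzero deep child, replace $iu+G_t$ by $(i-1)u+B_t$. By (4), this can only increase the probability of $E$. The resulting block has law $\mathsf B_t$. □

### 3.5 Optimal values of the instances

*Proof of Theorem 1, part 1.* Choose $(\delta'_t,u'_t)$ feasible in (3) at accuracy $C_0\varepsilon$, with product at least $L/2$. Put

$$\delta_t=\delta'_t/2,\qquad u_t=8^{t-T}u'_t/T,\qquad m_t=\lfloor1/u'_t\rfloor .$$

Then $u_0=3\varepsilon$ and $m_tu_t\le1/T$. Since $\psi_t(\delta_t)\ge\psi_t(\delta'_t)/2$,

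$$u_{t-1}\le\psi_t(\delta_t)u_t/4. \tag{6}$$

Moreover, $(n/800)^TL/2\le s_0\le(nL)^T$.

*Label frequencies.* Let $\eta=u_0/(10T)$ and $b=\lceil C_1nL^4\rceil$. We have $\delta_t\ge1/(2L)$, $m_t\le L^{1/2}$ and $\eta^{-2}\le CL$. So each nonzero label has probability at least $1/(2L^{5/2})$. By Chernoff's bound, its frequency in a given block is within a factor $1\pm\eta$ of this probability, except with probability $2e^{-C_1n/C}$.

The construction of $A_1$ and $G_0$ uses at most $2T(Mb)^T$ blocks. Choose $C_1$ large, and then the constant in $n\ge C\log(2L)$ large. Then $s_0\le b^T\le M^{1/20}$. Also, with probability at least $0.9$, all these frequency bounds hold in all blocks. Assume that they do.

*One step.* For $v\ge0$, let $f_t(v)=\mathcal R_t[Y_v]$. Here $Y_v$ is $0$ with probability $1-\delta_t$, and $v+(i-1)u_t$ with probability $\delta_tr_i$. Put $a=(m_t-1)u_t$. We claim that

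$$f_t(v+u_t)\ge f_t(v)+\psi_t(\delta_t)u_t/2. \tag{7}$$

If $v+a=0$, this is immediate. Otherwise, note that $\min\{1,\delta p/\alpha\}\ge p\min\{1,\delta/\alpha\}$ for $p\in[0,1]$. By (2) and the symmetry of $r$, this gives $f_t(v)\ge\psi_t(\delta_t)(v+a/2)$. Also $Y_{v+u_t}\ge(1+u_t/(v+a))Y_v$ pointwise. Monotonicity and positive homogeneity now yield (7).

By (2), replacing the probabilities of the nonzero labels by their frequencies changes $f_t(v)$ by a factor in $[1-\eta,1+\eta]$.

*Recursion.* Define $v_T^\pm=0$ and $v_{t-1}^\pm=(1\pm\eta)f_t(v_t^\pm)$. We show that each copy of $G_t$ has optimal value in $[v_t^-,v_t^+]$, and that each copy of $B_t$ has value at least $v_t^-+u_t$. This is clear for $t=T$.

If it holds at stage $t$, each $\mathsf G_t$-block has value in $[v_{t-1}^-,v_{t-1}^+]$. By (6) and (7), each $\mathsf B_t$-block has value at least

$$(1-\eta)f_t(v_t^-+u_t)\ge v_{t-1}^-+u_{t-1}.$$

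Minimizing over the blocks proves the statement at stage $t-1$.

In particular, $z^*(A_1)\ge v_0^-+u_0$ and $z^*(G_0)\le v_0^+$. Since $f_t(\lambda v)\le\lambda f_t(v)$ for $\lambda\ge1$, and $v_0^-\le1$,

$$v_0^+-v_0^-\le\Big(\frac{1+\eta}{1-\eta}\Big)^T-1\le e^{0.3u_0}-1\le u_0/2 .$$

Thus $z^*(A_1)-z^*(G_0)\ge3\varepsilon/2$. Propositions 4 and 3(2) exclude every cardinality $l<s_0$. □

## 4 Case study: common ambiguity sets

From here on, constants may also depend on the divergence, the radii and the dimension $d$. The proofs are in Appendix A.

### 4.1 Power divergences

The Cressie-Read divergence of order $\theta$ has $\phi(u)=(1-\theta+\theta u-u^\theta)/(\theta(1-\theta))$. The $\chi$-divergence of order $\theta>1$ has $\phi(u)=|u-1|^\theta$.

**Theorem 2. (Power divergences).** Let all stages use one of these divergences with order $\theta>1$ and positive radii, and put $p=\theta/(\theta-1)$. Alternatively, let all stages use the expectation or mean-CVaR with fixed parameters, and put $p=1$. For $\varepsilon\le1/C$ and $n\ge C\log(1/\varepsilon)$,

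$$l^*(n,\varepsilon)=\Theta\big(n^T\varepsilon^{-2(T-1)-\max\{2,p\}}\big).$$

### 4.2 Entropic divergences

The Kullback-Leibler divergence has $\phi(u)=u\log u-u+1$. The $J$-divergence has $\phi(u)=(u-1)\log u$.

**Theorem 3. (Entropic divergences).** Let all stages use one of these two divergences with positive radii. If $\varepsilon\to0$ with $n\ge C/\varepsilon$ and $\log n=o(1/\varepsilon)$, then

$$\log l^*(n,\varepsilon)=(1+o(1))\,\frac{\rho_1+\dots+\rho_T}{\varepsilon}.$$

### 4.3 Popping divergences and Wasserstein distance

The divergences with $\lim_{u\to\infty}\phi(u)/u<\infty$ are those that can *pop* scenarios [5]. They include the variation distance, the Burg entropy, and the Cressie-Read divergences with $\theta<1$. As in [4], Wasserstein balls are of order one and consist of distributions on the finite nominal support.

**Theorem 4. (Popping divergences and Wasserstein distance).** Let all radii be positive.

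1. Let each stage use a popping divergence, or the Wasserstein distance on supports of diameter at most one. There is $\varepsilon_0>0$ with the following property. On the uniform $b$-ary tree with $Cn\le b\le2^{n/(20T)}$, every $\varepsilon_0$-accurate method solving at most $2^{n/10}$ problems must use cardinality at least $N/C$.
2. Restrict Definition 2 to stagewise independent trees with $\xi_t\in[0,1]^d$, unconstrained decisions, and costs that are 1-Lipschitz in $(\xi_1,\dots,\xi_T)$. Use the maximum norm and Wasserstein ambiguity. If $\varepsilon\le1/C$ and $C\log(1/\varepsilon)\le n\le\varepsilon^{-d}/C$, then $l^*(n,\varepsilon)=\Theta(\varepsilon^{-dT})$.

### 4.4 Discussion

The ambiguity sets of [4] differ sharply in how well they decompose. The modified $\chi^2$ distance ($\theta=2$) needs the same order of cardinality as the risk-neutral problem. The Kullback-Leibler divergence needs a cardinality exponential in $1/\varepsilon$. Under the variation distance, fixing worst-case scenarios or optimizing the partition cannot give a general guarantee for small groups, if these choices are made through subgroup problems within our budget.

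The lower bounds are worst-case and black-box statements. They do not apply to methods that inspect the algebraic form of the costs, for instance through linear relaxations. They are also consistent with [20]. Multilevel estimators take differences of inner optimal values, so minimizing them over the outer decisions is not a subgroup problem in the sense of Definition 1.

## 5 Conclusions

For a fixed horizon and binary linking variables, we determined the subgroup cardinality that black-box decomposition needs in order to bound nested mixed-integer DRO problems. The general formula is tight up to logarithmic factors in the cardinality and the accuracy. In the parameter ranges of Table 1, we obtained the exact order for power divergences and the exact leading exponent for entropic divergences. The upper bounds for superlinear divergences use independent subproblems chosen without knowledge of the costs. The lower bounds allow adaptivity and exponentially many subproblems.

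The sharp dependence of the constants on $T$ remains open. So do the corresponding thresholds for non-nested ambiguity and for continuous linking variables.

## A Proofs

### A.1 Proof of Theorem 2 (power divergences)

We first show that $\psi_t(\delta)=\Theta(\delta^{1/p})$. This is clear for the expectation and mean-CVaR. Otherwise, $\psi_t(\delta)$ is the largest $y\in[\delta,1]$ satisfying, respectively,

$$\delta^{1-\theta}y^\theta+(1-\delta)^{1-\theta}(1-y)^\theta\le1+\theta(\theta-1)\rho_t,\qquad (y-\delta)^\theta\big(\delta^{1-\theta}+(1-\delta)^{1-\theta}\big)\le\rho_t .$$

Both imply $y\le C\delta^{1/p}$. Both hold for $y=\max\{\delta,\delta^{1/p}/C\}$ when $\delta\le1/2$.

*Lower bound.* Any feasible point of (3) has $1/\delta_t\le C(u_t/u_{t-1})^p$ and $u_t\ge\varepsilon$. The ratios telescope, so

$$\prod_t\frac1{\delta_tu_t^2}\le C\varepsilon^{-p}u_T^{p-2}\varepsilon^{-2(T-1)}\le C\varepsilon^{-2(T-1)-\max\{2,p\}}.$$

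This order is attained by $(\delta_t,u_t)=(1,\varepsilon)$ for $t<T$, with $(\delta_T,u_T)$ equal to $(1,\varepsilon)$ or $(C\varepsilon^p,1)$. Theorem 1(1) gives the lower bound.

*Upper bound.* Put $q_t=2(T-t-1)+\max\{2,p\}$ for $t<T$, and $q_T=0$. We show by backward induction that stage $t$ has $(\varepsilon,\varepsilon,\beta)$-subgroups of cardinality at most

$$C\big(n+\log(2/(\beta\varepsilon))\big)^{T-t}\varepsilon^{-q_t}$$

for all $\varepsilon\in(0,1]$ and $\beta\in(0,1)$. Proposition 2 then completes the proof.

For the step from $t$ to $t-1$, take $J=\lceil\log_2(2/\varepsilon)\rceil$ and $\psi_t(\alpha_j)=2^{-j}$. Then $1/\alpha_j\le C2^{pj}$. Below, $\sigma>0$ is a small constant. All logarithms arising from Proposition 1 are at most $C(n+\log(2/(\beta\varepsilon)))$.

*Case $t<T$, or $t=T$ and $p<2$.* Choose $p/(2+q_t)<\kappa<1$ and $e_j=e'_j=u_j=\sigma\varepsilon2^{\kappa j}$. The error is at most $\varepsilon/2+10\sigma\varepsilon\sum_j2^{(\kappa-1)j}\le\varepsilon$. Moreover,

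$$\sum_j2^{pj}u_j^{-2-q_t}\le C\varepsilon^{-2-q_t}=C\varepsilon^{-q_{t-1}}.$$

*Case $t=T$ and $p>2$.* Choose $1<\kappa<p/2$, $e_j=e'_j=0$ and $u_j=\sigma(2^j\varepsilon)^\kappa$. Summing geometric series gives $\sum_j2^{-j}u_j\le C\sigma\varepsilon$ and $\sum_j2^{pj}u_j^{-2}\le C\varepsilon^{-p}$, as required.

*Case $t=T$ and $p=2$.* Here we use the same ambiguity set around the empirical distribution of $k$ independent leaves. By [9, Lemma 1], for every nominal distribution,

$$\mathcal R_T[Z]=\inf_\eta\{\eta+a\|(Z-\eta)_+\|_2\},$$

where $a>1$ depends only on the divergence and the radius. For $Z\in[0,1]$ we may restrict $\eta$ to $[-1/(a-1),1]$, and the objective is $(1+a)$-Lipschitz in $\eta$.

The variable $U=(Z-\eta)_+^2$ is bounded and satisfies $\operatorname{Var}U\le C\,\mathbb EU$. By Bernstein's inequality, the empirical and true values of $\sqrt{\mathbb EU}$ differ by at most $C\sqrt{\lambda/k}$, except with probability $2e^{-\lambda}$. A union bound over the $M$ decisions and $O(1/\varepsilon)$ values of $\eta$ shows that $k=C(n+\log(2/(\beta\varepsilon)))/\varepsilon^2$ suffices. □

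### A.2 Proof of Theorem 3 (entropic divergences)

At $y=\psi_t(\delta)$, the two-point Kullback-Leibler divergence is

$$y\log(1/\delta)+y\log y+(1-y)\log\frac{1-y}{1-\delta}.$$

The constraint forces $y\to0$ as $\delta\to0$, and the last two terms then vanish. The $J$-divergence adds a term in $[0,-\log(1-y)]$. In both cases, $\psi_t(\delta)\log(1/\delta)\to\rho_t$.

Put $R_t=\sum_{s>t}\rho_s$, and fix $\kappa\in(0,1)$.

*Upper bound.* We claim that stage $t<T$ has $(\varepsilon,C\varepsilon^{5/4},\beta)$-subgroups of cardinality at most

$$(n+\log(1/\beta))^{T-t}\exp\big((R_t+o(1))/\varepsilon\big).$$

For the step from $t$ to $t-1$, apply Proposition 1 with $J=2$, $u_1=u_2=\varepsilon^2$, and

$$\psi_t(\alpha_1)=\sqrt\varepsilon,\qquad \psi_t(\alpha_2)=\frac{(1-\kappa)\varepsilon\rho_t}{R_{t-1}},\qquad e_1=\frac{(1-\kappa)\varepsilon R_t}{R_{t-1}},\qquad e_2=\varepsilon^{3/4},\qquad e'_j=Ce_j^{5/4}.$$

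For $t=T$ the children are leaves. The downward error is $(1-\kappa)\varepsilon+o(\varepsilon)$, and the upward error is $O(\varepsilon^{5/4})$.

Let $\lambda=(R_{t-1}/(1-\kappa)+o(1))/\varepsilon$, and omit the factors $n+\log(1/\beta)$ and the powers of $1/\varepsilon$. Batch 1 has $e^{O(\varepsilon^{-1/2})}$ children, each with cardinality at most $e^\lambda$. Batch 2 has $e^\lambda$ children, each with cardinality $e^{O(\varepsilon^{-3/4})}$. Letting $\kappa\to0$ proves the claim. Proposition 2 then gives accuracy $\varepsilon+O(\varepsilon^{5/4})$, which suffices after rescaling $\varepsilon$ by a factor $1-o(1)$.

*Lower bound.* Let $\delta=e^{-(1-\kappa)R_0/\varepsilon}$, $b=\lceil C_1n/\delta\rceil$ and $l\le1/(2\delta)$. For $n\ge C/\varepsilon$ we have $l\le b^T\le M^{1/20}$. We define new arrays, starting from $G_T=B_T=0$.

- A $\mathsf G_t$-block consists of $b$ independent copies of $G_t$.
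- In a $\mathsf B_t$-block, each child is independently the all-ones array with probability $\delta$, and a copy of $B_t$ otherwise.
- With $A_t$ an array of $M$ independent $\mathsf B_t$-blocks, put $G_{t-1}=A_t[\mathsf G_t]$ and $B_{t-1}=A_t$.

We prove the inequality in (5) for all $|S|\le l$ by backward induction. It is trivial for $t=T$. Given it at stage $t$, replace all copies of $G_t$ in a $\mathsf G_t$-block by copies of $B_t$. This lowers the probability of a test $E$ by at most $|S|(T-t)\gamma_0$.

The test involves at most $l$ children. In a $\mathsf B_t$-block, with probability at least $1/2$, none of these is set to all ones. So the probability after replacement is at most

$$\min\{1,2\mathsf B_t(E)\}\le\sqrt{D\,\mathsf B_t(E)}.$$

This proves closeness, and Proposition 3(1) with $\mathsf H=\mathsf B_t$ completes the induction.

Clearly $z^*(G_0)=0$. For large $C_1$, with probability at least $0.9$, every $\mathsf B_t$-block has at least $\delta b/2$ all-ones children, by Chernoff's bound and a union bound. If its other children have value at least $w$, such a block has value at least $w+(1-w)\psi_t(\delta/2)$. Hence

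$$z^*(A_1)\ge1-\prod_t\big(1-\psi_t(\delta/2)\big)=\frac{(1+o(1))\,\varepsilon}{1-\kappa}>\varepsilon .$$

Proposition 3(2) gives $l^*>1/(2\delta)$. Let $\kappa\to0$. □

### A.3 Proof of Theorem 4 (popping divergences and Wasserstein distance)

1. Mix the nominal distribution with a point mass at any one child, giving the point mass weight $\kappa$. The resulting $\phi$-divergence is at most $\phi(1-\kappa)+\kappa\lim_{u\to\infty}\phi(u)/u$, and the Wasserstein distance is at most $\kappa$. So there is a constant $\kappa\in(0,1)$ such that $\mathcal R_t[Z]\ge\kappa\max Z$ for all $Z\ge0$ and all $t$.

Use the instances of Section 3.4 with $m_t=1$, $\delta_t=C_1n/b\le1/2$ and $u_t=\kappa^{T-t}/T$. Every $G_t$ has value $0$.

For large $C_1$, with probability at least $0.9$, every block has a child with label $1$. By induction, every $B_t$ then has value at least $u_t$, and $z^*(A_1)\ge u_0$. Propositions 3 and 4 do not depend on the risk measures. They exclude every $l<s_0=N/(400C_1)^T$ at accuracy $\varepsilon_0=u_0/2$.

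2. For the lower bound, place the children on a regular grid of $[0,1]^d$ with spacing $h\in[\varepsilon/\varepsilon_0,2\varepsilon/\varepsilon_0]$. Multiply the costs of part 1 by $h$. Distinct scenarios are at distance at least $h$, so these costs are 1-Lipschitz. Here $b=\Theta(\varepsilon^{-d})$, and the assumptions on $n$ allow us to apply part 1.

For the upper bound, partition the cube into $\lceil2/\varepsilon\rceil^d$ cells of side at most $\varepsilon/2$. At each stage, choose one support point in each occupied cell. Replace the cost of every scenario by that of its representative. This changes $z^*$ by at most $\varepsilon/2$.

By stagewise independence and backward induction, the modified value functions depend on the random history only through its cells. The modified problem is therefore a single subgroup problem on at most $\lceil2/\varepsilon\rceil^{dT}$ representatives, whose ambiguity sets are the images of the original ones. Its value minus $\varepsilon/2$ is an $\varepsilon$-accurate LB. □
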